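# On the Limits of the Oracle Property of Penalized Empirical Likelihood with Many Weak Gaussian Instruments

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper asks how far the convexity condition behind the oracle property of the SCAD-penalized empirical likelihood estimator can be weakened. We study a well-conditioned Gaussian linear instrumental variable model with $p_n\to\infty$ regressors, $r_n\ge 2p_n$ instruments and concentration parameter $\mu_n$, where $R_n=r_n+\mu_n=o(n^{1/4})$. The nonzero elements of the normalized coefficient vector are at least $q_n^{-1/2}$ in absolute value, where $2\le q_n\le p_n/2$. Convexity fails if $\mu_n\ll\sqrt{r_np_n}$. Nevertheless, the suitably tuned global minimizer has the oracle property if $\mu_n\gg\sqrt{R_nq_n\log p_n}$, and below this order no estimator is uniformly selection consistent. Our main result is that, under the planted clique conjecture, polynomial-time estimators face the higher threshold $\sqrt{R_n}\min(q_n,\sqrt{p_n})$, up to an arbitrarily small power of $n$. This threshold is attained up to a logarithmic factor. The proof rests on a reduction from a positively to a negatively spiked covariance model.

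**Keywords:** computational lower bound; many weak instruments; oracle property; penalized empirical likelihood

**JEL Classification:** C14; C26; C52

## 1. Introduction

Structural equations often contain many candidate regressors, of which only a few matter. If the regressors are endogenous, they must be selected on the basis of moment restrictions. The penalized empirical likelihood (PEL) estimator does this by adding a penalty, such as the SCAD penalty of Fan and Li (2001), to the EL criterion. Its theory in growing dimension was developed by Leng and Tang (2012) and Chang et al. (2015, 2018).

Ando and Sueishi (2019) proved that the global minimizer of the PEL criterion has the oracle property, with a convergence rate that does not involve the number of moment restrictions. Their Assumption 4 (ii) requires the sample EL criterion to be strictly convex near the truth. They remarked that its curvature may be allowed to tend to zero, at the cost of a slower rate.

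This study determines how weak the curvature can be in a Gaussian version of their leading example, the linear instrumental variable model. There, vanishing curvature means weak instruments. We write $p_n$ and $r_n$ for the numbers of regressors and instruments, $q_n$ for the sparsity level, and $\mu_n$ for the concentration parameter, and we put $R_n=r_n+\mu_n$. The conditions maintained throughout are Assumptions 1 and 2 below.

The problem is well understood when the number of regressors is fixed. Chao and Swanson (2005) obtained consistency when $\mu_n/\sqrt{r_n}\to\infty$, and Mikusheva and Sun (2022) showed that this condition is necessary with one regressor. Bekker (1994), Newey and Windmeijer (2009), and Wu et al. (2024) derived limit distributions with many instruments. These papers do not treat selection among a diverging number of regressors.

We first show that convexity is statistically unnecessary. It fails when $\mu_n\ll\sqrt{r_np_n}$, whereas the suitably tuned PEL estimator has the oracle property whenever $\mu_n\gg\sqrt{R_nq_n\log p_n}$. No estimator improves on this order uniformly over the model.

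We then show that part of this improvement cannot be realized by any efficient algorithm, if the planted clique conjecture holds. For polynomial-time estimators the threshold is $\sqrt{R_n}\min(q_n,\sqrt{p_n})$, up to an arbitrarily small power of $n$. In particular, if $q_n\ge\sqrt{p_n}$, no such estimator works polynomially below the level at which convexity is lost. This happens although the sample size exceeds $p_n^4$. Concave penalization is known to be NP-hard in the worst case (Chen et al. 2017). Our bound concerns data drawn from a correctly specified model, and it covers estimators that use no penalty.

Gaps of this type are familiar in sparse principal component and canonical correlation analysis (Amini and Wainwright 2009; Berthet and Rigollet 2013; Gao et al. 2017; Brennan and Bresler 2019). There the signal is a direction of large variance. An exclusion restriction instead produces a direction of small variance, called a negative spike. The closest earlier result is due to Brennan and Bresler (2020). They proved hardness for negative spikes from a bipartite version of the conjecture, under a condition that reads $q_n=o(r_n^{1/6})$ in our notation, and they asked whether the condition can be removed. Our reduction does not need it, and so covers every $r_n\ge2p_n$. We are not aware of an earlier reduction from planted clique with this range.

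Section 2 gives the model, the statistical threshold, and the computational threshold. Section 3 concludes. The proofs are collected in Appendix A.

## 2. PEL Estimator and Asymptotic Limits

We observe a random sample $(y_i,x_i,z_i)$, $i=1,\dots,n$, with $x_i\in\mathbb R^{p_n}$ and $z_i\in\mathbb R^{r_n}$. Let $w_i=(y_i,x_i')'$, with elements numbered $0,\dots,p_n$, and let $v(\theta)=(1,-\theta')'$. The model is

$$w_i=n^{-1/2}\Pi'z_i+\varepsilon_i,\qquad \Pi v(\theta_0)=0,$$

where $z_i\sim N(0,I)$ and $\varepsilon_i\sim N(0,\Omega)$ are independent, and $\Pi$ and $\Omega$ are unknown. The restriction on $\Pi$ is equivalent to $E[z_i(y_i-x_i'\theta_0)]=0$.

The EL criterion and the PEL estimator are

$$\hat Q_n(\theta)=\max_\lambda\frac1n\sum_{i=1}^n\log\{1-\lambda'z_i(y_i-x_i'\theta)\},\qquad
\hat\theta_n\in\arg\min_{\theta\in\mathbb R^{p_n}}\Big\{\hat Q_n(\theta)+\sum_{j=1}^{p_n}p_{\kappa_n}(\theta_j)\Big\},$$

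where $\lambda$ ranges over the values for which the logarithms are defined. The SCAD penalty $p_\kappa$ is the even function with $p_\kappa(0)=0$ and $p_\kappa'(t)=\min\{\kappa,(a\kappa-t)_+/(a-1)\}$ for $t>0$, where $a>2$ is fixed.

Let $S$ be the support of $\theta_0$ and let $S_0=S\cup\{0\}$. We define

$$H=\Pi'\Pi,\qquad b=v(\theta_0)/\|v(\theta_0)\|,\qquad \sigma^2=v(\theta_0)'\Omega v(\theta_0).$$

The symbol $\|\cdot\|$ is the Euclidean or spectral norm, and $s_n\ll t_n$ means $s_n/t_n\to0$. Fix a constant $C_0\ge49$.

**Assumption 1.** *(i) The eigenvalues of $\Omega$ lie in $[1/C_0,C_0]$; (ii) $H$ has $p_n$ eigenvalues in $[\mu_n,C_0\mu_n]$, where $\mu_n>0$; (iii) $|b_j|\ge q_n^{-1/2}$ for all $j\in S_0$.*

**Assumption 2.** *(i) $p_n\to\infty$, $r_n\ge2p_n$, and $q_n$ is an integer with $2\le q_n\le p_n/2$; (ii) $R_n^4/n\to0$, where $R_n=r_n+\mu_n$.*

We denote by $\mathcal M_n$ the set of distributions in the model that satisfy Assumption 1.

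The parameter $\mu_n$ is, up to constants and scaling by $n$, the multivariate version of the measure of instrument strength in Kolesár (2018). If $\|\theta_0\|$ is bounded, the information matrix of the moment restrictions has eigenvalues of order $\mu_n/n$.

Assumption 1 (iii) combines sparsity with a minimum signal condition. It implies $|S|<q_n$, and it holds, for example, if fewer than $q_n$ coefficients equal $\pm1$ and the rest are zero.

When $\mu_n=O(r_n)$, Assumption 2 (ii) is the growth condition of Ando and Sueishi (2019). Up to logarithms, all our thresholds lie in this range. We begin by locating the failure of their convexity condition.

**Proposition 1.** *Suppose that Assumptions 1 and 2 hold and $\mu_n\ll\sqrt{r_np_n}$. Then, for each fixed $\delta>0$, with probability approaching one $\hat Q_n$ is not convex on $\{\theta:\|\theta-\theta_0\|\le\delta\}$.*

Letting the lower bound on the Hessian tend to zero therefore does not help in this region. The oracle property can still hold there, under the following condition.

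**Assumption 3.** $R_n\log p_n/\mu_n\ll n\kappa_n^2\ll\mu_n/q_n$.

Such a $\kappa_n$ exists exactly when $\mu_n\gg\sqrt{R_nq_n\log p_n}$. Let $M=(\theta_{0S},I_{|S|})$, and define the Bekker-type variance

$$V_n=\sigma^2H_{SS}^{-1}\big\{H_{SS}+r_n(M\Omega_{S_0S_0}^{-1}M')^{-1}\big\}H_{SS}^{-1}.$$

**Theorem 1.** *Suppose that Assumptions 2 and 3 hold. Along any sequence of distributions in $\mathcal M_n$, the PEL estimator exists with probability approaching one and has the following properties:*

1. *Selection: with probability approaching one, $\hat\theta_n$ has support $S$ and minimizes $\hat Q_n$ among the vectors that vanish outside $S$.*
2. *Convergence rate: $\|\hat\theta_n-\theta_0\|=O_p(\sigma\sqrt{q_nR_n}/\mu_n)=o_p(\sigma)$.*
3. *Asymptotic normality: $c_n'(\hat\theta_{nS}-\theta_{0S})/(c_n'V_nc_n)^{1/2}\xrightarrow{d}N(0,1)$ for any nonrandom $c_n\ne0$.*

The proof does not pass through consistency of the unpenalized estimator. Chance fluctuations of the criterion are large in dense directions, but we show that the penalty dominates them at every model size.

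The number of instruments now enters the threshold. The next theorem shows that this is unavoidable.

**Theorem 2.** *Suppose that Assumption 2 holds and $\mu_n\ll\sqrt{R_nq_n\log p_n}$. Then every estimator $\check\theta_n$ satisfies $\inf_{\mathcal M_n}P(\operatorname{supp}\check\theta_n=S)\to0$.*

We turn to computation. An estimator is *polynomial-time* if it is computed by randomized algorithms whose running time is bounded by a polynomial in $n$. The algorithms may use $q_n$ and $\mu_n$. As is customary in this literature, we treat real arithmetic, random draws, and spectral decompositions as exact; Ma and Wu (2015) discuss discretization.

Let $\mathcal G(N)$ be the distribution of a graph on $N$ vertices whose edges are present independently with probability $1/2$. Let $\mathcal G(N,k)$ be the distribution obtained by adding all edges among $k$ randomly chosen vertices.

**Assumption 4** (Planted clique conjecture)**.** *If $N_n\to\infty$ and $k_n\le N_n^{1/2-\delta}$ for some $\delta>0$, then for any sequence of randomized tests with running time polynomial in $N_n$, the difference between the rejection probabilities under $\mathcal G(N_n,k_n)$ and $\mathcal G(N_n)$ tends to zero.*

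Assumption 4 is unproved, but it is a standard basis for computational lower bounds (Berthet and Rigollet 2013; Brennan et al. 2018). We use it only in the following theorem.

**Theorem 3.** *Suppose that Assumptions 2 and 4 hold and that, for some $\alpha>0$,*

$$\sqrt{R_n}\le\mu_n\le n^{-\alpha}\sqrt{R_n}\,\min(q_n,\sqrt{p_n}).$$

*Then every polynomial-time estimator $\check\theta_n$ satisfies*

$$\inf_{\mathcal M_n}P\big(\operatorname{supp}\check\theta_n=S\ \text{ or }\ \|\check\theta_n-\theta_0\|\le\sigma/8\big)\to0.$$

For $\mu_n<\sqrt{R_n}$, selection is already impossible by Theorem 2. The upper end of the range is nearly sharp.

**Theorem 4.** *Suppose that Assumption 2 holds and $\mu_n\gg\sqrt{R_n\log p_n}\,\min(q_n,\sqrt{p_n})$. Then there is a polynomial-time estimator that, along any sequence in $\mathcal M_n$, has support $S$ with probability approaching one and satisfies parts 2 and 3 of Theorem 1.*

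As an illustration, let $p_n=\lfloor n^{1/5}\rfloor$, $r_n=2p_n$, $q_n=\lfloor\sqrt{p_n}\rfloor$, and $\mu_n=p_n^\beta$.

| Range of $\beta$ | Oracle property, uniformly over $\mathcal M_n$ |
|---|---|
| $\beta\le3/4$ | No estimator has it. |
| $3/4<\beta<1$ | The PEL estimator has it. Under Assumption 4, no polynomial-time estimator does. |
| $1<\beta<5/4$ | Both the PEL estimator and a polynomial-time estimator have it. |

In the middle range, Theorem 3 also applies to any local minimizer of the PEL criterion that can be found in polynomial time. The hard distributions are classical measurement error models with $\Omega=I$ and a growing number of coefficients equal to $-1$.

We now explain the idea of the proof. Under a normal prior on $\Pi$, as in Chamberlain and Imbens (2004), the rows of the estimated reduced form behave like $r_n$ normal vectors whose variance is reduced in the direction $b$. Known reductions turn a planted clique into normal vectors whose variance is increased in a sparse direction. We must reverse the sign and change the sample size without knowing the direction. The following unconditional result does both.

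**Proposition 2.** *Let $N\to\infty$ be even, let $r\ge N$, and let $\vartheta,\tau>0$ satisfy*

$$\vartheta\log^2N\to0,\qquad \tau\sqrt{r/N}\ll\vartheta/\log N.$$

*There is a randomized map, computable in time polynomial in $r$, that turns $N$ independent draws from $N(0,I_N+\vartheta vv')$ into a sample within total variation distance $o(1)$ of $r$ independent draws from $N(0,(I_N+\tau vv')^{-1})$. The map does not depend on the unit vector $v$, and the bound is uniform in $v$.*

In either model, the coordinates of $v$ in the sample eigenbasis are close in distribution to a normalized normal vector. Its variances are determined by the sample eigenvalues, and are therefore known. We rotate the eigenbasis at random so as to convert one list of variances into the other. Mixing a block of coordinates has an error that does not depend on the size of the block, and we show that $O(\log N)$ such steps can prescribe all $N$ variances.

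Two ingredients have precedents. Bandeira et al. (2020) resampled eigenvalues and rotated within subspaces in a reduction that starts from the negatively spiked model. The normal approximation in Lemma A7 uses the envelope of Kent et al. (2018) for the Bingham distribution.

## 3. Conclusions

We studied the SCAD-penalized EL estimator in a Gaussian linear model with many weak instruments. Its global minimizer keeps the oracle property after convexity is lost, down to the order at which variable selection becomes impossible. Under the planted clique conjecture, polynomial-time estimators stop earlier. When $q_n\ge\sqrt{p_n}$, they cannot go polynomially below $\sqrt{r_np_n}$, the order under which the convexity condition of Ando and Sueishi (2019) fails.

The lower bounds apply to any model that contains $\mathcal M_n$, but we proved the upper bounds only under normality. Our hard distributions have $\|\theta_0\|\to\infty$, and we do not claim a computational gap when $\|\theta_0\|$ is bounded. How the computational threshold depends on the degree of endogeneity remains open.

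## Appendix A

We drop the subscript $n$ and write w.p.a.1 for "with probability approaching one." The positive constants $c$ and $C$ may change from line to line. We use $\mathbb R^J$ for the vectors supported on $J$, $e_j$ for a coordinate vector, and TV for total variation distance. We rely on three standard facts.

- **(F1)** The singular values of an $m\times k$ standard normal matrix, $m\ge k$, are within $\sqrt k+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ (Davidson and Szarek 2001).
- **(F2)** The TV between $N(x,s^2I)$ and $N(\tilde x,s^2I)$ is at most $\|x-\tilde x\|/(s\sqrt{2\pi})$.
- **(F3)** The unit sphere of $\mathbb R^k$ has a $\delta$-net with at most $(1+2/\delta)^k$ points.

Let $Z$, $W$, and $\mathcal E$ have rows $z_i'$, $w_i'$, and $\varepsilon_i'$. The matrix $\Xi=(Z'Z)^{-1/2}Z'\mathcal E$ has $r$ independent $N(0,\Omega)$ rows. Define

$$G=\Pi+\Xi,\qquad T=G'G,\qquad \Delta=T-r\Omega-H,\qquad A(v)=\frac{v'Tv}{v'\Omega v}.$$

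Also let $\omega=\sqrt{R\log p}$ and $\bar b=v(\theta_0)/\sigma$. Assumption 1 gives $c\le\|\bar b\|\le C$ and $1+\|\theta_0\|^2\le q$. It also gives

$$h'Hh\ge\mu\{\|h\|^2-(h'b)^2\}\quad\text{for all }h.\tag{A1}$$

Assumptions 1 and 2 are in force in Lemmas A1–A3.

**Lemma A1.** *W.p.a.1, $\|\Delta_{JJ}\|\le C\min(\omega\sqrt{|J|},\sqrt{Rp})$ for all $J$, $\|\Delta b\|_\infty\le C\omega$, and $\|G\|\le C\sqrt R$.*

**Proof of Lemma A1.** For a fixed unit vector $u$,

$$u'\Delta u=2(\Pi u)'\Xi u+(\|\Xi u\|^2-ru'\Omega u).$$

Normal and chi-square tail bounds give $|u'\Delta u|\le C(\sqrt{Rt}+t)$ with probability at least $1-4e^{-t}$. Apply this with $t=Cp$ on a $1/4$-net of the whole sphere. For each $k\le p/\log p$, apply it with $t=Ck\log p$ on $1/4$-nets for all sets $J$ of size $k$. Since $t\le CR$, the first claim follows. The second follows by applying the tail bound to $e_j\pm b$. The third follows from $T=r\Omega+H+\Delta$. □

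For $v\ne0$, let $\ell(v)=2\max_\lambda\sum_i\log(1-\lambda'z_iw_i'v)$. This function is invariant to the scale of $v$, and $2n\hat Q_n(\theta)=\ell(v(\theta))$.

**Lemma A2.** *We have $\sup_{v\neq0}|\ell(v)-A(v)|=o_p(1)$. Moreover, w.p.a.1, $\ell$ is differentiable with $\|\nabla\ell(v)\|\le CR/\|v\|$ for all $v\ne0$.*

**Proof of Lemma A2.** The vector $\zeta_i=(z_i',\varepsilon_i'\Omega^{-1/2})'$ is standard normal, with dimension at most $2r$. Choose $B=C(r+\log n)$ so that $P(\|\zeta_i\|^2>B)\le n^{-2}$. Put $\delta_n=\sqrt{R/n}+RB^2/n$. Assumption 2 gives $R\delta_n\to0$. W.p.a.1, uniformly over unit vectors,

$$\Big|\frac1n\sum_i\prod_{k=1}^4u_k'\zeta_i-E\prod_{k=1}^4u_k'\zeta_i\Big|\le C\delta_n,\qquad \frac1n\sum_i(u'\zeta_i)^6\le C.\tag{A2}$$

For the first bound, truncate at $\|\zeta_i\|^2\le B$, which changes the expectation by $O(1/n)$. Then apply Bernstein's inequality to all quadruples from a $1/8$-net and extend by multilinearity. For the second, note that $\{\sum_i(u'\zeta_i)^6\}^{1/6}$ is a seminorm in $u$. For fixed $u$, it is a 1-Lipschitz function of a standard normal vector, with mean at most $(15n)^{1/6}$. Gaussian concentration on a $1/2$-net bounds its supremum by $C(n^{1/6}+\sqrt r)\le Cn^{1/6}$.

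By (F1), the matrix $n^{-1/2}Z'W=(Z'Z/n)\Pi+(Z'Z/n)^{1/2}\Xi$ is within $CR/\sqrt n$ of $G$ w.p.a.1. For unit $u$ and $v$, we also have $E[(u'z_i)^2(w_i'v)^2]=v'\Omega v+O(\mu/n)$.

Let $\|v\|=1$ and $\|\lambda\|\le C_1\sqrt{R/n}$. Then $\max_i|\lambda'z_iw_i'v|\le CB\sqrt{R/n}\to0$. A Taylor expansion and (A2) give, uniformly,

$$2\sum_i\log(1-\lambda'z_iw_i'v)=-2\sqrt n\,\lambda'Gv-n\|\lambda\|^2v'\Omega v+O(R\delta_n).$$

For large $C_1$, the quadratic attains its maximum $A(v)$ inside this ball and is below $-R$ on its boundary. By concavity, the maximizer $\hat\lambda$ of the left side also lies inside the ball. This proves the first claim.

The Hessian in $\lambda$ is negative definite by (A2), so $\hat\lambda$ is smooth in $v$. The envelope theorem gives $\nabla\ell(v)=-2\sum_i(\hat\lambda'z_i)w_i/(1-\hat\lambda'z_iw_i'v)$. Hence, for unit $u$,

$$|u'\nabla\ell(v)|\le2|\hat\lambda'Z'Wu|+4\sum_i(\hat\lambda'z_i)^2|w_i'u||w_i'v|\le CR.$$

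Scale invariance completes the proof. □

**Proof of Proposition 1.** The subspace $\{h:h_0=0,\ h'\Omega\bar b=0\}$ has dimension at least $p-1$. Let $h$ minimize $\|\Xi h\|^2$ on it, subject to $h'\Omega h=1$. The minimum is the smallest eigenvalue of a standard Wishart matrix, so it is at most $r-c\sqrt{rp}$ w.p.a.1. This follows along subsequences from the Marchenko–Pastur law or, if $p/r\to0$, from the semicircle law for centered Wishart matrices scaled by $\sqrt{rp}$ (Bai and Yin 1988).

We have $\|H\|+\|\Pi'\Xi\|=O_p(\mu+\sqrt{\mu p})=o_p(\sqrt{rp})$ and $\|G\bar b\|^2=r+O_p(\sqrt r)$. Let $s=\delta/(\sigma\sqrt{C_0})$, so that $c/q\le s^2\le C$. Then, w.p.a.1,

$$\frac{A(\bar b+sh)+A(\bar b-sh)}2-A(\bar b)=\frac{s^2}{1+s^2}\big(\|Gh\|^2-\|G\bar b\|^2\big)\le-\frac{c\sqrt{rp}}q\le-c.$$

The vectors $\bar b\pm sh$ correspond to two parameter values within $\delta$ of $\theta_0$, with midpoint $\theta_0$. By Lemma A2, $\hat Q_n$ violates midpoint convexity there. □

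For the next lemma, fix a nonrandom set $J\supset S_0$. Complete $\bar b$ to an $\Omega$-orthonormal basis $(\bar b,B_1,B_2)$ such that $(\bar b,B_1)$ spans $\mathbb R^J$. Let $H_1=B_1'HB_1$, and let $\tilde A$ be the minimum of $A$ on $\mathbb R^J$.

**Lemma A3.** *Suppose that $\min(\omega\sqrt{|J|},\sqrt{Rp})\ll\mu$. W.p.a.1, the minimum $\tilde A$ is attained at a vector $\tilde v=\bar b-B_1t$, and the following hold.*

*(i) $\|\tilde v-\bar b\|=O_p(\sqrt{|J|R}/\mu)=o_p(1)$ and $\|\tilde v-\bar b\|_\infty=O_p(\omega/\mu)$.*

*(ii) For nonrandom $f\ne0$, $f't/\{f'(H_1^{-1}+rH_1^{-2})f\}^{1/2}\xrightarrow{d}N(0,1)$. The denominator has exact order $\|f\|\sqrt R/\mu$.*

*(iii) Let $u=\tilde v/\|\tilde v\|$. There are a constant $c_1>0$ and a variable $\Upsilon=O_p(\omega^2/\mu)$ such that, w.p.a.1, every unit vector $v$ with $k\le c_1\mu^2/\omega^2$ nonzero elements outside $J$ satisfies*

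$$A(v)-\tilde A\ge c\mu\{1-(u'v)^2\}-k\Upsilon.$$

**Proof of Lemma A3.** Let $\xi=G\bar b$ and $D=(D_1,D_2)=G(B_1,B_2)$. Then $\xi\sim N(0,I_r)$ is independent of $D$.

By (A1) and $\Omega$-orthogonality, the eigenvalues of $H_1$ lie in $[\mu/C_0,C_0^2\mu]$. Put $K=D_1'D_1-rI$. Lemma A1 gives $\|K-H_1\|=o_p(\mu)$ and $|\tilde A-r|=o_p(\mu)$. Thus $D_1'D_1-\tilde AI\succeq c\mu I$ w.p.a.1. The eigenvector equation then shows that the minimizer has a nonzero coefficient on $\bar b$, and that

$$t=(D_1'D_1-\tilde AI)^{-1}D_1'\xi=\sum_{m\ge0}(\tilde A-r)^mK^{-m-1}D_1'\xi.\tag{A3}$$

Since $E[\|D_1'\xi\|^2\mid D]\le|J|\,\|D\|^2$, the first bound in (i) follows.

Let $f_0,\dots,f_p$ be $D$-measurable vectors of norm at most one. On the event that $K\succeq c\mu I$ and $\|D\|\le C\sqrt R$, conditional normality gives

$$E\big[\max_j|f_j'K^{-m-1}D_1'\xi|\ \big|\ D\big]\le C\omega(c\mu)^{-m-1}.$$

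Sum these bounds with weights $(c\mu/2)^m$, which dominate $|\tilde A-r|^m$ w.p.a.1. This yields

$$\max_j|f_j't|=O_p(\omega/\mu),\tag{A4}$$

which proves the rest of (i).

For a single vector $f$, the same argument shows that the terms with $m\ge1$ in (A3) contribute $o_p(\|f\|\sqrt R/\mu)$ to $f't$. The leading term is conditionally normal with variance $f'(K^{-1}+rK^{-2})f$. This proves (ii).

For (iii), let $g=(T-\tilde A\Omega)\tilde v$, which vanishes on $J$. For $j\notin J$, let $d_j$ be $e_j$ minus its $\Omega$-orthogonal projection on $\mathbb R^J$. Then

$$g_j=d_j'T\tilde v=(Gd_j)'\xi-(D_1'Gd_j)'t.$$

The vector $Gd_j$ is $D$-measurable, with norm at most $C\sqrt R$ w.p.a.1. Because $d_j$ is supported on $J\cup\{j\}$, Lemma A1 shows that $D_1'Gd_j=B_1'(H+\Delta)d_j$ has norm at most $C\mu$. Hence (A4) gives $\|g\|_\infty=O_p(\omega)$.

Write $v=(u'v)u+h$, so that $h\perp u$ and $\|h\|^2=1-(u'v)^2$. By (i), $\|u-b\|=o_p(1)$. For small $c_1$, (A1) and Lemma A1 therefore give $h'(T-\tilde A\Omega)h\ge\mu\|h\|^2/2$. It follows that

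$$v'(T-\tilde A\Omega)v\ge\frac\mu2\|h\|^2-C\sqrt k\,\|g\|_\infty\|h\|\ge\frac\mu4\|h\|^2-\frac{Ck\|g\|_\infty^2}\mu.$$

Dividing by $v'\Omega v$ proves (iii). □

**Proof of Theorem 1.** Assumption 3 implies $\mu\gg\omega\sqrt q$, and hence $\mu\gg q$. Let $L=(a+1)n\kappa^2$. Then $L\to\infty$ and $\omega^2/\mu\ll L\ll\mu/q$.

We first reduce the problem to subset selection. Define

$$F(\theta)=\ell(v(\theta))+2n\sum_jp_\kappa(\theta_j),\qquad F_0(\theta)=\ell(v(\theta))+L\,|\operatorname{supp}\theta|,$$

so that $F\le F_0$. We have $2np_\kappa(s)=L$ for $|s|\ge a\kappa$. By concavity, $2np_\kappa(s)\ge n\kappa|s|$ for $|s|\le a\kappa$. Obtain $\theta^*$ from $\theta$ by setting the elements with $|\theta_j|\le a\kappa$ to zero. Lemma A2 gives

$$F(\theta)\ge F_0(\theta^*)+(n\kappa-CR)\|\theta-\theta^*\|_1.$$

Since $n\kappa\ge\sqrt n\gg R$, the functions $F$ and $F_0$ have the same minimizers w.p.a.1.

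Next, apply Lemma A3 with $J=S_0$. By part (i), $|u_j|\ge1/(2\sqrt q)$ on $S_0$ w.p.a.1. Let $\theta$ have $k$ nonzero elements outside $S$ and $l$ zeros inside $S$, and let $v=v(\theta)/\|v(\theta)\|$. We claim that, w.p.a.1 and for all such $\theta$,

$$A(v)-\tilde A+L(k-l)\ge L(k+l)/2.\tag{A5}$$

Suppose first that $k\le c_1\mu^2/\omega^2$. The Cauchy–Schwarz inequality gives $1-(u'v)^2\ge l/(4q)$, so (A5) follows from part (iii). For larger $k$, we have $l\le q\le k/8$, and Lemma A1 gives

$$A(v)-\tilde A\ge-C\omega\sqrt k\ge-Ck\omega^2/\mu\ge-kL/8.$$

This again yields (A5). By Lemma A2, every $\theta$ with support other than $S$ thus has $F_0(\theta)\ge\tilde A+L|S|+L/2-o_p(1)$.

Let $\hat v$ be any minimizer of $\ell$ on the unit sphere of $\mathbb R^{S_0}$. Then $A(\hat v)\le\tilde A+o_p(1)$. Part (iii) with $k=0$ shows that, after rescaling $\hat v$,

$$\|\hat v-\tilde v\|=o_p(\mu^{-1/2}).\tag{A6}$$

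In particular, $\hat v$ has no zero on $S_0$. It is therefore proportional to $v(\theta)$ for some $\theta$ with support $S$, and $F_0(\theta)=\tilde A+L|S|+o_p(1)$. These vectors $\theta$ are exactly the minimizers of $F_0$, which proves existence and part 1.

For the remaining parts, restrict all vectors to $S_0$. We have $Mv(\theta)=\theta_{0S}-\theta_S$ and $\sigma\hat v_0\xrightarrow{p}1$. Hence

$$\hat\theta_S-\theta_{0S}=\sigma\{1+o_p(1)\}M(B_1t+d),\qquad\|d\|=o_p(\mu^{-1/2}),$$

where the factor in braces is a scalar. Part 2 follows from Lemma A3, $\|M\|\le\sqrt q$, and $\|MB_1t\|\le\sqrt q\,|e_0'B_1t|+\|B_1t\|$.

For part 3, put $\Phi=MB_1$ and $f=\Phi'c_n$. Since $M\bar b=0$, we have $\|M'c_n\|\le C\|f\|$, so the term involving $d$ is negligible. Finally, $H_1=\Phi'H_{SS}\Phi$ and $\Phi\Phi'=M\Omega_{S_0S_0}^{-1}M'$. These identities give $\sigma^2\Phi(H_1^{-1}+rH_1^{-2})\Phi'=V_n$, and Lemma A3 (ii) completes the proof. □

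The next lemma embeds a negatively spiked covariance model in $\mathcal M_n$. Let $\tau=16\mu/r$. For a unit vector $b$, let $\mathcal L_b$ be the distribution of a matrix with $r$ independent centered normal rows whose covariance is

$$I+\tau(I-bb')=(1+\tau)(I+\tau bb')^{-1}.$$

**Lemma A4.** *Suppose that Assumption 2 holds. Let $b$ satisfy $b_0>0$ and Assumption 1 (iii). A polynomial-time randomized map, not depending on $b$, turns a draw from $\mathcal L_b$ into a sample $(W,Z)$ within TV $o(1)$ of a mixture of sampling distributions from $\mathcal M_n$ with this $b$ and $\Omega=I$. The bound is uniform in $b$.*

**Proof of Lemma A4.** Write the draw as $\Pi+\Xi$, where $\Xi$ is standard normal and $\Pi$ independently has $N(0,\tau(I-bb'))$ rows. Then $\Pi b=0$. By (F1) and $r\ge2p$, the $p$ nonzero singular values of $\Pi$ lie in $[\sqrt{\tau r}/4,7\sqrt{\tau r}/4]=[\sqrt\mu,7\sqrt\mu]$ w.p.a.1. On this event, Assumption 1 holds.

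Draw independent standard normal matrices $Z$ and $\mathcal E^*$. With $P_Z=Z(Z'Z)^{-1}Z'$, set

$$W=Z(Z'Z)^{-1/2}(\Pi+\Xi)+(I-P_Z)\mathcal E^*.$$

Given $(\Pi,Z)$, this is $Z(Z'Z)^{-1/2}\Pi$ plus a standard normal matrix. The Frobenius distance between this mean and the required mean $Z\Pi/\sqrt n$ is

$$\|\{I-(Z'Z/n)^{1/2}\}\Pi\|_F=O_p(\sqrt{rp\mu/n})=o_p(1).$$

The result follows from (F2). □

**Proof of Theorem 2.** For $j=q-1,\dots,p$, let $b^{(j)}=q^{-1/2}(e_0+\dots+e_{q-2}+e_j)$. There are at least $p/2$ such vectors, and their supports differ. Any two have inner product $1-1/q$. The Kullback–Leibler divergence between the corresponding distributions $\mathcal L_b$ is

$$\frac{r\tau^2}{2(1+\tau)}\Big\{1-\Big(1-\frac1q\Big)^2\Big\}\le\frac{256\mu^2}{qR}=o(\log p).$$

By Fano's inequality, the average probability of identifying $j$ tends to zero for any randomized procedure. Apply this to the map of Lemma A4 followed by $\check\theta_n$. □

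We now prepare the proof of Proposition 2. To *mix* a block of coordinates means to multiply it by an independent, uniformly distributed orthogonal matrix.

**Lemma A5.** *Let $(x,y)\sim N(0,\Gamma)$, where $y\in\mathbb R^m$ and $\|\Gamma-I\|\le\gamma\le1/2$. After $y$ is mixed, the distribution is within TV $3\sqrt\gamma$ of $N(0,\operatorname{diag}(\Gamma_{xx},\bar sI_m))$, where $\bar s=\operatorname{tr}(\Gamma_{yy})/m$.*

**Proof of Lemma A5.** Since $\Gamma\succeq(1-\gamma)I$, we may write $y=w+\sqrt{1-\gamma}\,\zeta$, with $\zeta$ standard normal and independent of the normal vector $(x,w)$. The covariance $\Gamma_w$ of $w$ satisfies $\|\Gamma_w\|\le2\gamma$.

Independently, let $\psi$ be uniform on the unit sphere and let $w^*\sim N(0,(\bar s-1+\gamma)I_m)$. The mixed vector and the target vector are distributed, respectively, as

$$\big(x,\ \|w\|\psi+\sqrt{1-\gamma}\,\zeta\big)\quad\text{and}\quad\big(x,\ \|w^*\|\psi+\sqrt{1-\gamma}\,\zeta\big).$$

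By (F2), their TV is at most $E\big|\|w\|-\|w^*\|\big|/\sqrt\pi$. Both norms have second moment $s=\operatorname{tr}\Gamma_w$, and the case $s=0$ is trivial. Otherwise,

$$E(\|w\|-\sqrt s)^2\le E(\|w\|^2-s)^2/s=2\operatorname{tr}(\Gamma_w^2)/s\le4\gamma.$$

The same bound holds for $w^*$, so the TV is at most $4\sqrt{\gamma/\pi}\le3\sqrt\gamma$. □

**Lemma A6.** *Let $N$ be even, and let $\Gamma_1$ and $\Gamma_2$ be diagonal $N\times N$ matrices with trace $N$. Suppose that $\|\Gamma_1-I\|\le\gamma\le1/2$ and $\|\Gamma_2-I\|\le\eta$. Suppose also that the $N/2$ largest diagonal elements of $\Gamma_1$ average at least $1+\eta(1+10\log N)$. Then, from $\Gamma_1$ and $\Gamma_2$, one can draw in polynomial time an orthogonal matrix $O$ such that, for independent $g\sim N(0,\Gamma_1)$, the distribution of $Og$ is within TV $C\sqrt\gamma\log N$ of $N(0,\Gamma_2)$.*

**Proof of Lemma A6.** We build $O$ from mixing steps, plane rotations, and a permutation. In the analysis, we replace the distribution after each mixing step by the normal distribution in Lemma A5. Later steps cannot increase TV, so the errors add. Each new covariance is an average of orthogonal conjugates of the previous one. It therefore has trace $N$ and stays within $\gamma$ of $I$.

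Call the diagonal elements of $\Gamma_2$ *targets*. First mix the $N/2$ coordinates with the largest variances, and then mix the others. We reach, with $m=N/2$, a state of the following form:

- All coordinates are independent.
- There are $m$ *high* coordinates with common variance $s_+\ge1+\eta$, and $m$ *low* coordinates with common variance $s_-\le1-\eta$.
- Each remaining coordinate is *finished*: it has been assigned its own target and has that variance.

Because the trace is $N$, the number $s_0=(s_++s_-)/2$ is the average of the unused targets. Hence $|s_0-1|\le\eta$.

While $m\ge3$, put $k=\lfloor m/3\rfloor$ and perform the following round.

1. Mix $k$ high and $k$ low coordinates together. This gives $2k$ coordinates of variance $s_0$. Assign an unused target to each.
2. Pair each of them with a separate high coordinate if its target is at least $s_0$, and with a separate low coordinate otherwise. This is possible because $2k\le m-k$.
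3. Rotate each pair so that its first coordinate has the target variance. This is possible because the target lies between the two variances. The variance of the partner changes by at most $2\eta$.
4. Mix the $m-k$ high coordinates, and then the $m-k$ low coordinates.

The newly finished coordinates come from different pairs, so they are mutually independent. Step 4 removes their correlation with their partners. The round thus replaces $m$ by $m-k\le4m/5$ and changes $s_+$ and $s_-$ by at most $2\eta$. There are at most $5\log N$ rounds, so the hypothesis keeps $s_+\ge1+\eta$ and $s_-\le1-\eta$ throughout.

At the end, at most four coordinates are unfinished. Their variances are within $2\gamma$ of the unused targets, so replacing them by these targets costs at most $C\gamma$ in TV. A permutation puts all targets in their places. We have used $O(\log N)$ mixing steps, and the bound follows from Lemma A5. □

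**Lemma A7.** *Let $X$ have $m\ge N$ independent $N(0,(I_N+\tau vv')^{-1})$ rows, where $\tau>-1$ is arbitrary and $\|v\|=1$. Let $X=V\Lambda^{1/2}U'$ be its singular value decomposition, with random signs for the pairs of singular vectors.*

*(i) $V$ is uniform and independent of $(\Lambda,U)$, and the distribution of $\Lambda$ does not depend on $v$. Given $\Lambda$, the distribution of $U$ is invariant under left multiplication by orthogonal matrices that fix $v$.*

*(ii) Suppose that the numbers $a_i=\tau\Lambda_{ii}/N$ lie in an interval of length $\rho\le1/4$. Let $\Gamma=\operatorname{diag}\{(z+a_i)^{-1}\}$, where $z>-\min_ia_i$ is chosen so that $\operatorname{tr}\Gamma=N$. Then $\|\Gamma-I\|\le2\rho$. Given $\Lambda$, the distribution of $U'v$ is within TV $C\rho^2$ of that of $g/\|g\|$, where $g\sim N(0,\Gamma)$.*

**Proof of Lemma A7.** If $\tau=0$, the three factors are independent, and $V$ and $U$ are uniform. The likelihood ratio with respect to this case is $(1+\tau)^{m/2}\exp(-\tau u'\Lambda u/2)$, where $u=U'v$. This proves (i).

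The reciprocals of the numbers $z+a_i$ average one. Hence $|z+a_i-1|\le\rho$ for all $i$, and $\|\Gamma-I\|\le2\rho$.

Let $Q=u'\Gamma^{-1}u\in[3/4,5/4]$. On the sphere, the conditional density of $U'v$ is proportional to $e^{-NQ/2}$, and the density of $g/\|g\|$ is proportional to $Q^{-N/2}$. Their ratio is proportional to

$$f=\exp\{-N(Q-1-\log Q)/2\}\le1.$$

Take expectations under the second distribution. There, $1/Q$ is distributed as $\psi'\Gamma\psi$ with $\psi$ uniform on the sphere, so

$$E(1/Q-1)^2=\frac{2\operatorname{tr}\{(\Gamma-I)^2\}}{N(N+2)}\le\frac{8\rho^2}N.$$

The TV equals $E(1-f/Ef)_+$, which is at most $E(1-f)\le CN\,E(1/Q-1)^2\le C\rho^2$. □

**Proof of Proposition 2.** Decompose the input as $V\Lambda^{1/2}U'$. Lemma A7 applies with $-\vartheta/(1+\vartheta)$ in place of $\tau$. By (F1), we may take $\rho=9\vartheta$ w.p.a.1. Call the resulting matrix $\Gamma_1$, with diagonal elements $\gamma_i$. It is computable, because $z$ is the largest eigenvalue of $N^{-1}\mathbf 1\mathbf 1'-\operatorname{diag}(a_i)$. We have

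$$\gamma_i-\gamma_j=\gamma_i\gamma_j\,\frac{\vartheta}{1+\vartheta}\,\frac{\Lambda_{ii}-\Lambda_{jj}}N.$$

The empirical distribution of $\Lambda_{ii}/N$ converges to the Marchenko–Pastur law, which is not degenerate. Hence the $N/2$ largest $\gamma_i$ average at least $1+c\vartheta$ w.p.a.1.

Independently, draw $(V^*,\Lambda^*)$ from the target model. By Lemma A7 (i), this does not require $v$. By (F1), the diagonal elements of $\Lambda^*$ lie in an interval of length $12\sqrt{rN}+\tau r$ w.p.a.1. Lemma A7 then gives a matrix $\Gamma_2$ with

$$\|\Gamma_2-I\|\le C\tau\sqrt{r/N}\ll\vartheta/\log N.$$

The hypotheses of Lemma A6 thus hold w.p.a.1, with $\gamma=18\vartheta$. On this event, draw $O$ from that lemma and return $V^*(\Lambda^*)^{1/2}(UO')'$. Otherwise, return zero.

Condition on $(\Lambda,\Lambda^*)$ in this event, and let $U^*$ have the conditional distribution of the right singular vectors in the target model. Using Lemma A7 twice and Lemma A6 once, we find that $(UO')'v=OU'v$ and $(U^*)'v$ are within TV $C\sqrt\vartheta\log N=o(1)$.

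The distributions of both $UO'$ and $U^*$ are invariant under left multiplication by orthogonal matrices that fix $v$. These matrices act transitively on each set $\{U:U'v=u\}$. The two distributions therefore agree conditionally on $u$, and the same TV bound holds for the matrices themselves. □

**Proof of Theorem 3.** We may assume $\alpha<1$. The condition on $\mu$ implies $\mu=o(r)$ and $\min(q,\sqrt p)\ge n^\alpha$. Let $N$ be the largest even integer not exceeding $\min(q^2,p)$, so that $n$ is bounded by a polynomial in $N$. Set

$$k=\lfloor N^{1/2-\alpha/4}\rfloor,\qquad\nu=1/\log N,\qquad\vartheta=\nu^2k^2/(4N),\qquad\tau=16\mu/r.$$

Then $\vartheta$ has order $N^{-\alpha/2}/\log^2N$ and $\tau\sqrt{r/N}\le CN^{-\alpha}$, so Proposition 2 applies.

Suppose that the infimum in the theorem exceeds some $c_2>0$ along a subsequence. We construct a test of $\mathcal G(2N)$ against $\mathcal G(2N,k)$. Split the vertices into two fixed halves. Under the alternative, let $K_1$ and $K_2$ be the parts of the clique in the two halves, with sizes $k_1$ and $k_2$. We have $E(k_1-k/2)^2\le k/4$, so $k_2\ge k/3$ w.p.a.1. The TV bounds below are conditional on the clique and are then averaged over it.

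We first create a positive spike, following Ma and Wu (2015) and Brennan et al. (2018). Take the $N\times N$ matrix of edge indicators between the halves, and let $\phi$ be the standard normal density. Replace each one by a draw from $N(\nu,1)$. Replace each zero by a draw from the density proportional to $\{2\phi(x)-\phi(x-\nu)\}_+$, using at most $N$ trials of rejection sampling from $\phi$. Each trial succeeds with probability at least $1/2$.

The negative part of $2\phi(x)-\phi(x-\nu)$ has integral at most $P\{N(0,1)>\nu^{-1}\log2-\nu/2\}=o(N^{-2})$. A fair coin is therefore mapped to within TV $o(N^{-2})$ of $N(0,1)$. The whole matrix is within TV $o(1)$ of $\nu\mathbf 1_{K_1}\mathbf 1_{K_2}'$ plus a standard normal matrix.

Multiply on the left by a uniform orthogonal matrix. The signal becomes $\nu\sqrt{k_1k_2}\,\psi v'$, where $\psi$ is uniform on the sphere and $v=\mathbf 1_{K_2}/\sqrt{k_2}$. A matrix with independent $N(0,I+\vartheta vv')$ rows has the same representation, with $\sqrt\vartheta\chi$ in place of $\nu\sqrt{k_1k_2}$, where $\chi^2$ is an independent chi-square variable with $N$ degrees of freedom. By (F2), the TV between the two is at most

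$$\nu E\big(k/2-\sqrt{k_1k_2}\big)+\sqrt\vartheta\,E|\chi-\sqrt N|\le\nu/2+\sqrt{2\vartheta}\to0.$$

Next, apply Proposition 2, append $p+1-N$ standard normal columns, and multiply by $\sqrt{1+\tau}$. For each vertex $j$ of the second half, move its column to position $0$, apply Lemma A4, and compute $\check\theta_n$. Form the two candidate sets

$$\{j\}\cup\operatorname{supp}\check\theta_n\qquad\text{and}\qquad\{j\}\cup\{i:|\check\theta_{ni}|>1/2\},$$

identifying columns with vertices and discarding the appended columns. Reject if some candidate set has at least $k/4$ vertices and edge density at least $3/4$. This test runs in polynomial time.

Under the null, Hoeffding's inequality bounds the probability that any such set exists by $\sum_{s\ge k/4}(2N)^se^{-s(s-1)/16}\to0$.

Under the alternative, consider the first vertex $j$ of $K_2$. Since $k_2\le q$, the corresponding sample is within TV $o(1)$ of a mixture from $\mathcal M_n$. In this mixture, $\theta_0$ equals $-1$ on $K_2\setminus\{j\}$ and zero elsewhere, and $\sigma^2=k_2$. The event in the theorem therefore occurs with probability at least $c_2-o(1)$.

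On that event, one candidate set differs from $K_2$ in at most $4(\sigma/8)^2=k_2/16$ elements. It has at least $k/4$ vertices, of which a fraction of at least $14/15$ lie in the clique. The test thus rejects for large $N$, which contradicts Assumption 4. □

**Proof of Theorem 4.** Let $\hat T=W'P_ZW$, $\hat\Omega=W'W/n$, and $\hat H=\hat T-r\hat\Omega$. By (F1), both $\|\hat T-T\|$ and $R\|\hat\Omega-\Omega\|$ are $O_p(R^{3/2}/\sqrt n)=o_p(1)$. Thus $\|\hat H-H-\Delta\|=o_p(1)$, and $\hat A(v)=v'\hat Tv/v'\hat\Omega v$ is uniformly within $o_p(1)$ of $A(v)$.

Minimizing $\hat A$ on $\mathbb R^J$ is the eigenvalue problem that defines limited information maximum likelihood. Under the condition of Lemma A3, its solution satisfies (A6). Parts 2 and 3 of Theorem 1 were derived from Lemma A3 and (A6) with $J=S_0$, and here $\mu\gg\omega\sqrt q$. It is therefore enough to recover $S_0$ and then refit in this way.

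Suppose that $q>\sqrt p$. Lemma A3 applies with $J=\{0,\dots,p\}$. The suitably scaled unrestricted minimizer $\hat v$ of $\hat A$ satisfies $\|\hat v-\bar b\|_\infty=o_p(q^{-1/2})$ and $\|\hat v-\bar b\|=o_p(1)$. Thresholding $\hat v/\|\hat v\|$ at $1/(2\sqrt q)$ recovers $S_0$ w.p.a.1.

Suppose that $q\le\sqrt p$, so that $\mu\gg q\omega$. We use the relaxation of d'Aspremont et al. (2007), followed by a version of the Dantzig selector (Candès and Tao 2007). By Lemma A1, all elements of $\hat H-H$ and $\hat Hb$ are at most $C\omega$ in absolute value w.p.a.1.

Let $\hat X$ minimize $\operatorname{tr}(\hat HX)$, to within one, subject to $X\succeq0$, $\operatorname{tr}X=1$, and $\sum_{j,k}|X_{jk}|\le q$. Since $bb'$ is feasible,

$$\mu(1-b'\hat Xb)\le\operatorname{tr}(H\hat X)\le Cq\omega.$$

A leading unit eigenvector $u$ of $\hat X$ therefore satisfies $|u'b|\xrightarrow{p}1$.

Put $\eta=\sqrt{\omega\mu/q}$, so that $\omega\ll\eta\ll\mu/q$. Let $\hat v$ minimize $\|v\|_1$ subject to $u'v=1$ and $\|\hat Hv\|_\infty\le\eta$. The vector $b/(u'b)$ is feasible w.p.a.1. Hence $h=\hat v-b/(u'b)$ satisfies $h\perp u$ and $\|h\|_1\le2\sqrt q\,\|h\|$. By (A1),

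$$\frac\mu2\|h\|^2\le h'Hh\le2\eta\|h\|_1+C\omega\|h\|_1^2\le4\eta\sqrt q\,\|h\|+Cq\omega\|h\|^2.$$

It follows that $\|h\|\le C\eta\sqrt q/\mu=o(q^{-1/2})$. Thresholding $\hat v$ at $1/(2\sqrt q)$ recovers $S_0$ w.p.a.1. □
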